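# Near-optimal evaluation complexity of split equilibrium and common fixed point problems with many nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many operator evaluations a deterministic method needs for a consistent split common fixed point problem with $N\ge2$ nonexpansive mappings in infinite-dimensional Hilbert space. Let $D$ bound the distance from the starting point to the solution set, let $\varepsilon$ be the tolerance for each of the $N$ residuals, and suppose that $\kappa=D/\varepsilon\ge80$. The answer is
$$N\kappa+\sqrt N\,\kappa^2,$$
whereas the classical Krasnoselski–Mann argument gives $N\kappa^2$. The upper bound is attained by an extrapolated shrinking projection method that needs neither $D$ nor the norms of the linear operators. Its projections onto polyhedra built from earlier evaluations are not counted. Its output converges strongly to the nearest solution as $\varepsilon\to0$. The lower bound holds for every deterministic method, inertial or not, and its second term also holds for randomized methods. The results apply to common solutions of split generalized mixed equilibrium problems and fixed point problems for strictly pseudocontractive nonself-mappings.

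**Keywords:** Split common fixed point problem; Split generalized mixed equilibrium problem; Inertial method; Oracle complexity; Douglas–Rachford splitting

## 1 Introduction

All spaces below are real Hilbert spaces. For $j=1,2$, let $C_j$ be a nonempty closed convex subset of a space $X_j$, and let $F_j:C_j\times C_j\to\mathbb R$, $f_j:C_j\to X_j$ and $\phi_j:C_j\to\mathbb R$ be given. The generalized mixed equilibrium problem asks for $x\in C_j$ such that
$$F_j(x,y)+\langle f_jx,y-x\rangle+\phi_j(y)-\phi_j(x)\ge0\quad\text{for all }y\in C_j. \tag{1}$$
We write $\mathrm{GMEP}_j$ for its solution set. Given a bounded linear operator $A:X_1\to X_2$, the split version has the solution set
$$\Omega=\{x\in \mathrm{GMEP}_1: Ax\in \mathrm{GMEP}_2\}.$$
The hierarchical fixed point problem of Moudafi and Maingé [17], for mappings $T^1,\dots,T^m$ and a nonexpansive criterion $S$, asks for $x\in\bigcap_j\operatorname{Fix}(T^j)$ such that
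$$\langle x-Sx,x-y\rangle\le0\quad\text{for all }y\in\textstyle\bigcap_j\operatorname{Fix}(T^j). \tag{2}$$
For $S=I$ this is the common fixed point problem.

Kazmi, Ali and Furkan [12] and Kim and Majee [13] approximated common solutions of such problems by Krasnoselski–Mann iterations. Chuasuk and Kaewcharoen [9] added an inertial term in order to obtain a faster method, with a step size independent of $\|A\|$. Their convergence statement is weak convergence without a rate. The gain in speed is supported by two experiments, both with $S=I$. This raises the question of how fast a method for these combined problems can be.

The constraints above are all instances of one problem (see Corollary 3.2). Let $A_i:H\to H_i$ be bounded linear operators and let $V_i:H_i\to H_i$ be nonexpansive, for $i=1,\dots,N$ with $N\ge2$. The split common fixed point problem, which goes back to [7, 8], is to find a point of
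$$\Gamma=\{x\in H: A_ix\in\operatorname{Fix}(V_i),\ i=1,\dots,N\}. \tag{3}$$
We always assume $\Gamma\neq\emptyset$. We call $x$ an *$\varepsilon$-solution* if
$$\|(I-V_i)A_ix\|\le\varepsilon\|A_i\|\quad\text{for every }i. \tag{4}$$
One *evaluation* applies $A_i$, $V_i$ and $A_i^*$ once each, for a single index $i$. Let $x_0$ be the starting point, let $D\ge d(x_0,\Gamma)$, and put $\kappa=D/\varepsilon$.

For one nonexpansive self-mapping, Halpern's iteration needs $O(\kappa)$ evaluations [14]. This is optimal [20], even when derivatives are available [11]. For $N$ mappings with $A_i=I$, one can evaluate all of them and replace $x$ by $(x+V_ix)/2$ for an index with the largest residual. Until (4) holds, each such step lowers the squared distance to every solution by at least $\varepsilon^2/4$. This gives $O(N\kappa^2)$ evaluations, and we know of no better dimension-free bound for general nonexpansive mappings.

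Two kinds of faster methods are known for related problems. Variance-reduced methods [4, 24] make the *average* of the operators $I-V_i$ small. The standard estimate that leads from there to (4) requires the average to be of order $\varepsilon^2/(ND)$, so it gives nothing below $N\kappa^2$. If the $V_i$ are metric projections, then the residuals are convex functions. Up to logarithms, smoothing [19] then gives $N\kappa$, and the randomized method of Carmon, Jambulapati, Jin and Sidford [6] gives $N\kappa^{2/3}+\sqrt N\kappa$. Lower bounds for convex functions are proved in [6, 23]. The residual of a general nonexpansive mapping is not convex, and these methods do not apply to it.

In this paper we prove that, in infinite dimension and for $N\ge2$ and $\kappa\ge80$, the optimal worst-case number of evaluations of a deterministic method lies between absolute constant multiples of
$$N\kappa+\frac{\sqrt N\,\kappa^2}{\log^4\kappa}\qquad\text{and}\qquad N\kappa\log N+\sqrt N\,\kappa^2\log^2N. \tag{5}$$
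Thus, up to logarithms, an accelerated bound of order $N\kappa$ is attainable until $\kappa$ reaches $\sqrt N$. Beyond that point the classical bound can be improved by a factor $\sqrt N$ and by no more, even with randomization. In particular, no inertial rule lowers the exponent $2$ of $\kappa$.

The lower bound already holds for $S=I$ and trivial equilibrium data, so it applies to the full problem of [9]. The upper bound concerns the equilibrium and fixed point constraints. It does not treat a general criterion $S$ in (2).

Our algorithm uses several known tools:

- shrinking projections [22];
- half-space steps that avoid operator norms [15];
- the graph Douglas–Rachford scheme of Bredies, Chenchene and Naldi [3] (see also [16]);
- localization in small balls, as in [6];
- accuracy certificates [18], which we produce by online learning in the spirit of [1].

The new points are a dyadic graph on which the total number of rejected trial points can be bounded, and an acceptance test that controls every residual at one common point. The lower bound follows the general framework of [5, 6, 23] and uses shifts as in [20]. Its new ingredient is a nonexpansive mapping that enforces a nonconvex alternative and can be hidden among many decoys.

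## 2 Preliminaries

For problem (3), put
$$r_i(x)=\tfrac12(I-V_i)A_ix,\qquad g_i(x)=A_i^*r_i(x).$$
Since $\frac12(I-V_i)$ is firmly nonexpansive,
$$\|r_i(x)-r_i(y)\|^2\le\langle g_i(x)-g_i(y),x-y\rangle,\qquad \|g_i(x)\|\le\|A_i\|\,\|r_i(x)\|. \tag{6}$$

**Definition 2.1** A *deterministic method* chooses each evaluation, and finally its output, as an arbitrary function of the earlier answers. A *randomized method* may also depend measurably on a random seed. Only evaluations are counted.

**Lemma 2.2** ([2]) *Let $K\subset H$ be nonempty, closed and convex, let $u\in H$, and put $z=P_Ku$.*

(i) *For $x\in K$, we have $\langle u-z,z-x\rangle\ge0$ and $\|u-x\|^2\ge\|u-z\|^2+\|z-x\|^2$.*

(ii) *For $u'\in H$, we have $d(u',K)^2\ge\|u-z\|^2+2\langle u-z,u'-u\rangle$.*

(iii) *If $V:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$, then $Vx=x$.*

(iv) (Kirszbraun–Valentine) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

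The next estimate is the usual one for adaptive online gradient steps (cf. [10]).

**Lemma 2.3** *Let $B$ be a closed ball of radius $R$, let $g_1,\dots,g_k$ be arbitrary vectors, and put $\gamma_t=(\sum_{j\le t}\|g_j\|^2)^{1/2}$. Let $v_1\in B$ and $v_{t+1}=P_B(v_t-Rg_t/\gamma_t)$, with $0/0=0$. Then $\sum_{t\le k}\langle g_t,v_t-x\rangle\le3R\gamma_k$ for all $x\in B$.*

*Proof* Terms with $\gamma_t=0$ vanish. For the others,
$$2\langle g_t,v_t-x\rangle\le\frac{\gamma_t}{R}\bigl(\|v_t-x\|^2-\|v_{t+1}-x\|^2\bigr)+\frac{R\|g_t\|^2}{\gamma_t}.$$
The first terms sum to at most $4R\gamma_k$, because $\gamma_t$ is nondecreasing. The second term is at most $2R(\gamma_t-\gamma_{t-1})$. □

Let $M=2^h$ with $h\ge1$. A *dyadic edge of level $l$* is a pair $(\alpha,\beta)=(j2^l,(j+1)2^l)$ with $0\le j<M/2^l$. Take all edges of levels $0,\dots,h-1$ and identify the vertex $M$ with $0$. This gives a multigraph on $\{0,\dots,M-1\}$ in which the edges of each level form a cycle. Let $a_{ij}$ be the number of edges joining $i$ and $j$, and let $d_i=\sum_ja_{ij}$. Then $d_i\ge2$ and $d_0=2h$.

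For $\mathbf z=(z_0,\dots,z_{M-1})\in H^M$, with $z_M=z_0$, define
$$(W\mathbf z)_i=\sum_ja_{ij}(z_i-z_j),\qquad (J\mathbf z)_i=\sum_{j>i}a_{ij}z_j-\sum_{j<i}a_{ij}z_j,$$
$$|\mathbf z|^2=\langle W\mathbf z,\mathbf z\rangle=\sum_{(\alpha,\beta)}\|z_\alpha-z_\beta\|^2,\qquad \|\mathbf z\|_*^2=\sum_i\frac{\|z_i\|^2}{d_i}.$$
The operator $W$ is self-adjoint and vanishes on constant vectors, and $J$ is skew-adjoint. For $x\in H$, write $\mathbf 1x=(x,\dots,x)$ and $\boldsymbol\theta x=(2ix/M)_{i=0}^{M-1}$.

**Lemma 2.4** *The following hold.*

(i) *$J\mathbf 1x=-W\boldsymbol\theta x$ and $|\boldsymbol\theta x|\le2\sqrt h\,\|x\|$.*

(ii) *$\|z_i-z_0\|\le\sqrt h\,|\mathbf z|$, $\ \|(W\mathbf z)_0\|\le\sqrt{2h}\,|\mathbf z|$ and $\|W\mathbf z\|_*\le\sqrt2\,|\mathbf z|$.*

(iii) *If $w_0=w'_0=0$, then $\|J\mathbf w\|_*\le\sqrt2\,|\mathbf w|$ and $|\langle J\mathbf w,\mathbf w'\rangle|\le h|\mathbf w||\mathbf w'|$.*

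*Proof* (i) The cycle of level $l$ contributes to $J\mathbf 1x$ the value $2x$ at vertex $0$, the value $-2x$ at vertex $M-2^l$, and zero elsewhere. Its contribution to $W\boldsymbol\theta x$ is the opposite. Hence it contributes at most $4\|x\|^2$ to $|\boldsymbol\theta x|^2$.

(ii) The binary expansion of $i$ gives a path of at most $h$ edges from $0$ to $i$. Also, $(W\mathbf z)_i$ is a signed sum of the $d_i$ differences along the edges at $i$. All three bounds follow from the Cauchy–Schwarz inequality.

(iii) Since $w_0=w_M=0$, the vector $(J\mathbf w)_i$ is also a signed sum of the differences along the edges at $i$. This gives the first bound.

For the second, put $\omega(\alpha,\beta)=\langle w_\beta,w'_\alpha\rangle-\langle w_\alpha,w'_\beta\rangle$. Let $\omega_l$ be the sum of $\omega$ over the edges of level $l$, and let $\omega_h=\omega(0,M)=0$. Edges meeting $0$ or $M$ contribute zero, so $\langle J\mathbf w,\mathbf w'\rangle=\sum_{l<h}\omega_l$. If $\gamma$ is the midpoint of $(\alpha,\beta)$, then
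$$\omega(\alpha,\gamma)+\omega(\gamma,\beta)-\omega(\alpha,\beta)=\langle w_\beta-w_\gamma,w'_\gamma-w'_\alpha\rangle-\langle w_\gamma-w_\alpha,w'_\beta-w'_\gamma\rangle.$$
Thus $|\omega_l-\omega_{l+1}|\le|\mathbf w|_l|\mathbf w'|_l$, where $|\cdot|_l^2$ is the part of $|\cdot|^2$ coming from level $l$. Summing over levels gives $|\omega_l|\le|\mathbf w||\mathbf w'|$ for every $l$. □

## 3 Convergence analysis

In this section $h=\lceil\log_2(N+1)\rceil$ and $M=2^h$. The vertices $1,\dots,N$ of the graph carry the constraints of (3). The other vertices, including $0$, are called *free*.

---

**Algorithm 1** Extrapolated shrinking projection method

**Initialization.** Choose $x_0\in H$ and $\varepsilon>0$. Set $K=H$ and $n=1$.

**Step 1** (start of stage $n$). Put
$$k=\min\{2^n,\lceil\sqrt N\,\rceil\},\qquad R=\frac{k\varepsilon}{40},\qquad s=\frac{R}{5h},\qquad \delta=\frac{R}{k^{3/2}},\qquad c=P_Kx_0.$$
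Let $B$ be the closed ball with center $c$ and radius $R$. Set $\mathbf Z_0=0$ and $v_{1,i}=c$ for all $i$.

**Step 2.** For $t=1,\dots,k$, visit the vertices $i=0,\dots,M-1$ in this order, and then set $\mathbf Z_t=\mathbf Z_{t-1}+\mathbf z_t$, where $\mathbf z_t=(z_{t,i})_i$. At the visit $(t,i)$, compute
$$u_{t,i}=c+\frac1{d_i}\Bigl(2\sum_{j<i}a_{ij}(z_{t,j}-c)-(W\mathbf Z_{t-1})_i\Bigr). \tag{7}$$
If $i$ is free, set $z_{t,i}=u_{t,i}$. Otherwise proceed as follows.

(a) Compute $z=P_Ku_{t,i}$ and $y=(1-\frac1k)z+\frac1kv_{t,i}$. Evaluate $r=r_i(y)$ and $g=g_i(y)$.

(b) If
$$\langle g,z-y\rangle+\|r\|^2\le\delta\|g\|, \tag{8}$$
end the visit with $(z_{t,i},y_{t,i},r_{t,i},g_{t,i})=(z,y,r,g)$ and
$$v_{t+1,i}=P_B\Bigl(v_{t,i}-\frac{R\,g_{t,i}}{(\sum_{j\le t}\|g_{j,i}\|^2)^{1/2}}\Bigr)\qquad(0/0=0).$$

(c) Otherwise make a *cut*: replace $K$ by $K\cap\{x:\langle g,x-y\rangle+\|r\|^2\le0\}$. If now $d(c,K)>s$, *interrupt* the stage, set $n=n+1$ and go to Step 1. If not, return to (a).

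**Step 3.** If the stage ends without interruption, stop and output $\hat x=\frac1k\sum_{t=1}^kz_{t,0}$.

---

*Remark 1* By (6), every cut contains $\Gamma$, so all projections are defined. If $g=0$, then (6) gives $r=0$ and (8) holds. Hence, when (8) fails, the new half-space lies at distance greater than $\delta$ from $z$. A projection onto $K$ is a finite-dimensional quadratic program in the stored vectors and requires no evaluation. Formula (7) is the graph Douglas–Rachford step of [3] for our graph.

**Theorem 3.1** *Let $N\ge2$, let $A_i$ be bounded linear operators and let $V_i$ be nonexpansive, with $\Gamma\ne\emptyset$. Put $\Lambda=200h\,d(x_0,\Gamma)/\varepsilon$. Then Algorithm 1 stops after at most*
$$26N+52N\Lambda+13\sqrt N\,\Lambda^2$$
*evaluations, and its output $\hat x=\hat x_\varepsilon$ is an $\varepsilon$-solution. Moreover, $\hat x_\varepsilon$ converges strongly to $P_\Gamma x_0$ as $\varepsilon\to0$.*

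*Proof* The proof has four parts. In the first three we fix a stage and translate the origin to $c$.

Consider any moment of the stage at which $d(c,K)\le s$, and choose $p\in K$ with $\|p\|\le s$. If the stage is unfinished, complete the array $(z_{t,i})$ for the purpose of the analysis: freeze $K$, and accept $P_Ku_{t,i}$ at once in the current and all later visits to nonfree vertices. Then
$$z_{t,i}=P_{K_{t,i}}u_{t,i},\qquad p\in K_{t,i}\subset K_{t-1,i},$$
where $K_{t,i}$ is the set $K$ at the end of the visit, and $K_{t,i}=H$ if $i$ is free or $t=0$. Put $u_{0,i}=z_{0,i}=0$ and $q_{t,i}=d_i(u_{t,i}-z_{t,i})$. Since $((J+W)\mathbf z)_i=d_iz_i-2\sum_{j<i}a_{ij}z_j$, formula (7) becomes
$$\mathbf q_t+J\mathbf z_t+W\mathbf Z_t=0,\qquad 0\le t\le k. \tag{9}$$

*Part 1. The sums $Z_{k,i}$ are close to each other.* Put $\mathbf Y_t=\mathbf Z_t-\boldsymbol\theta p$. By (9) and Lemma 2.4(i),
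$$\mathbf q_t+J(\mathbf z_t-\mathbf 1p)+W\mathbf Y_t=0.$$
Lemma 2.2(i) and the skew-adjointness of $J$ give
$$0\le\langle\mathbf q_t,\mathbf z_t-\mathbf 1p\rangle=-\langle W\mathbf Y_t,\mathbf z_t\rangle=\tfrac12\bigl(|\mathbf Y_{t-1}|^2-|\mathbf Y_t|^2-|\mathbf z_t|^2\bigr).$$
Write $e_t=|\mathbf z_t|$ and $E=2\sqrt h\,s$. Since $|\mathbf Y_0|=|\boldsymbol\theta p|\le E$, we obtain
$$\sum_{t=1}^ke_t^2\le E^2,\qquad |\mathbf Z_t|\le2E. \tag{10}$$
Let $m_t=z_{t,0}$. The vertex $0$ is free, so $m_t=-(W\mathbf Z_{t-1})_0/(2h)$ for $t\ge1$, and $m_0=m_1=0$. By Lemma 2.4(ii),
$$\|m_t\|\le\frac{2E}{\sqrt{2h}},\qquad \|m_t-m_{t-1}\|\le\frac{e_{t-1}}{\sqrt{2h}}. \tag{11}$$
The same lemma now gives
$$\|z_{t,i}\|\le2\sqrt2\,s+2hs\le R,\qquad \|Z_{k,i}-Z_{k,0}\|\le4hs\le R. \tag{12}$$

*Part 2. The stage uses at most $13Nk$ evaluations.* Let $\nu_{t,i}$ be the number of cuts made so far in the visit $(t,i)$, and let $\nu=\sum\nu_{t,i}$. By Remark 1 and Lemma 2.2(i), each cut in this visit raises $d(u_{t,i},K)^2$ by at least $\delta^2$. At the start of the visit, $K\subset K_{t-1,i}$. Hence Lemma 2.2(ii) yields
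$$\begin{aligned}
d_i\delta^2\nu_{t,i}&\le d_i\bigl(d(u_{t,i},K_{t,i})^2-d(u_{t,i},K_{t-1,i})^2\bigr)\\
&\le d_i^{-1}\|q_{t,i}-q_{t-1,i}\|^2-2\langle q_{t-1,i},z_{t,i}-z_{t-1,i}\rangle .
\end{aligned}$$
For free vertices all these terms are zero. Summing and using $d_i\ge2$, we get
$$2\delta^2\nu\le\sum_{t=1}^k\|\mathbf q_t-\mathbf q_{t-1}\|_*^2-2\sum_{t=1}^k\langle\mathbf q_{t-1},\mathbf z_t-\mathbf z_{t-1}\rangle. \tag{13}$$

Put $\mathbf w_t=\mathbf z_t-\mathbf 1m_t$, so that $w_{t,0}=0$ and $|\mathbf w_t|=e_t$. By (9),
$$\mathbf q_t-\mathbf q_{t-1}=-J(\mathbf w_t-\mathbf w_{t-1})+W\boldsymbol\theta(m_t-m_{t-1})-W\mathbf z_t .$$
Lemma 2.4 and (11) bound its norm $\|\cdot\|_*$ by $2\sqrt2\,e_t+(2+\sqrt2)e_{t-1}$. So the first sum in (13) is at most $(2+3\sqrt2)^2E^2\le39E^2$.

For the second sum, (9) and summation by parts give
$$-\sum_{t=1}^k\langle\mathbf q_{t-1},\mathbf z_t-\mathbf z_{t-1}\rangle=\sum_{t=1}^k\langle J\mathbf z_{t-1},\mathbf z_t\rangle+\langle W\mathbf Z_{k-1},\mathbf z_k\rangle-\sum_{t<k}e_t^2 .$$
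The middle term is at most $2E^2$ by (10). By Lemma 2.4(i),
$$\begin{aligned}
\sum_{t=1}^k\langle J\mathbf z_{t-1},\mathbf z_t\rangle
={}&\sum_{t=1}^k\langle J\mathbf w_{t-1},\mathbf w_t\rangle+\sum_{t=1}^{k-1}\langle W\boldsymbol\theta(m_{t+1}-m_{t-1}),\mathbf z_t\rangle\\
&-\langle W\boldsymbol\theta m_{k-1},\mathbf z_k\rangle .
\end{aligned}$$
By Lemma 2.4, (10) and (11), these three terms are at most $hE^2$, $2\sqrt2E^2$ and $2\sqrt2E^2$, respectively. Therefore
$$2\delta^2\nu\le\bigl(39+2(h+8)\bigr)E^2\le228h^2s^2\le10R^2,$$
that is, $\nu\le5k^3$.

This holds at every moment before an interrupting cut. So the stage is finite and makes at most $5k^3+1$ cuts. At most $Nk$ evaluations end in acceptance. Since $k^2\le\lceil\sqrt N\rceil^2\le2N$, the stage uses at most $13Nk$ evaluations.

*Part 3. A stage that is not interrupted yields an $\varepsilon$-solution.* Fix $i\in\{1,\dots,N\}$ and omit it from $z_{t,i},y_{t,i},v_{t,i},r_{t,i},g_{t,i}$. Put
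$$L=\|A_i\|,\qquad \sigma^2=\sum_t\|r_t\|^2,\qquad \hat r=r_i(\hat x).$$
Since $y_t-v_t=(k-1)(z_t-y_t)$, the test (8) and (6) give
$$\sum_t\langle g_t,y_t-v_t\rangle\le(k-1)\bigl(\delta\sqrt k\,L\sigma-\sigma^2\bigr)\le RL\sigma-(k-1)\sigma^2 .$$
By (12), $\hat x\in B$. Adding the estimate of Lemma 2.3, we obtain
$$\sum_t\langle g_t,y_t-\hat x\rangle\le4RL\sigma-(k-1)\sigma^2. \tag{14}$$
Both $z_t$ and $v_t$ lie in $B$, so $\|y_t-z_t\|\le2R/k$. Together with (12), this gives $\|\sum_t(y_t-\hat x)\|\le3R$. Hence (6) and (14) imply
$$\begin{aligned}
(\sqrt k\,\|\hat r\|-\sigma)^2&\le\sum_t\|r_t-\hat r\|^2\le\sum_t\langle g_t-g_i(\hat x),y_t-\hat x\rangle\\
&\le RL(4\sigma+3\|\hat r\|)-(k-1)\sigma^2 .
\end{aligned}$$
It follows that
$$(k-\sqrt k)(\|\hat r\|^2+\sigma^2)\le5RL(\|\hat r\|^2+\sigma^2)^{1/2}.$$
As $k\ge2$, we have $k-\sqrt k\ge k/4$. Thus $\|\hat r\|\le20RL/k=\varepsilon L/2$, which is (4).

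*Part 4. The number of stages.* Let $k_n,s_n,c_n$ be the parameters of stage $n$. If this stage is interrupted, then $\|c_{n+1}-c_n\|>s_n$. Since $K$ only shrinks, Lemma 2.2(i) gives
$$\|c_{n+1}-x_0\|^2\ge\|c_n-x_0\|^2+s_n^2.$$
Also $\|c_{n+1}-x_0\|\le d(x_0,\Gamma)$, because $\Gamma\subset K$. So $\sum k_n^2\le\Lambda^2$, where the sum runs over the interrupted stages. In particular, the algorithm stops.

The interrupted stages with $k_n<\lceil\sqrt N\rceil$ have distinct powers of two as lengths, and these sum to at most $2\Lambda$. The lengths of the other interrupted stages sum to at most $\Lambda^2/\sqrt N$. The last stage has length at most $\max\{2,2\Lambda\}$. Part 2 now gives the stated count.

Finally, $\hat x_\varepsilon\in B$ implies
$$\|\hat x_\varepsilon-x_0\|\le d(x_0,\Gamma)+\sqrt N\,\varepsilon.$$
By (4) and Lemma 2.2(iii), every weak cluster point as $\varepsilon\to0$ lies in $\Gamma$. By the displayed bound it equals $P_\Gamma x_0$. The same bound gives convergence of the norms $\|\hat x_\varepsilon-x_0\|$, and hence strong convergence. □

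We now return to the problems of Sect. 1. For $\lambda>0$, let $T_\lambda^{F_j}x$ be the point $z\in C_j$ satisfying
$$F_j(z,y)+\phi_j(y)-\phi_j(z)+\lambda^{-1}\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C_j .$$
We assume, as is done in [9], that these resolvents are everywhere defined, single-valued and nonexpansive. Sufficient conditions are given in [21].

**Corollary 3.2** *Under this assumption, let $f_1,f_2$ be $\frac\lambda2$-inverse strongly monotone. Let $T^j:C_1\to X_1$ be $\tau_j$-strictly pseudocontractive with known $\tau_j\in[0,1)$, for $j=1,\dots,m$. Suppose that $\Gamma=\Omega\cap\bigcap_j\operatorname{Fix}(T^j)\neq\emptyset$. Put $N=m+3$ and*
$$U_j=T_\lambda^{F_j}(I-\lambda f_j)P_{C_j},\qquad j=1,2.$$
*Then, without knowing $\|A\|$ and within the number of evaluations in Theorem 3.1, one finds $x\in C_1$ such that*
$$\max_j(1-\tau_j)\|x-T^jx\|\le2\varepsilon,\qquad\|x-U_1x\|\le2\varepsilon,\qquad\|(I-U_2)Ax\|\le3\varepsilon\|A\|.$$
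*These points converge strongly to $P_\Gamma x_0$ as $\varepsilon\to0$.*

*Proof* The mappings $U_j$ are nonexpansive, and $\operatorname{Fix}(U_j)=\mathrm{GMEP}_j$ by the definition of the resolvent. Strict pseudocontractivity with constant $\tau_j$ is equivalent to nonexpansiveness of $\tau_jI+(1-\tau_j)T^j$.

Apply Theorem 3.1 to $P_{C_1}$, $U_1$ and the mappings $(\tau_jI+(1-\tau_j)T^j)P_{C_1}$, each paired with the identity, and to $U_2$ paired with $A$. Put $x=P_{C_1}\hat x$. Then $\|x-\hat x\|\le\varepsilon$, and the estimates follow from the triangle inequality. □

## 4 Lower bounds

In this section $H=H_i=\ell^2$, $A_i=I$ and $x_0=0$. An *instance* is an $N$-tuple of nonexpansive self-mappings of $H$ with a common fixed point of norm at most $D$. A method may know $N$, $D$ and $\varepsilon$. It *fails* if its output is not an $\varepsilon$-solution.

**Theorem 4.1** *There is an absolute constant $c_0>0$ such that the following hold whenever $N\ge2$ and $\kappa=D/\varepsilon\ge80$.*

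(i) *Every randomized method making at most $c_0\sqrt N\kappa^2/\log^4\kappa$ evaluations fails with probability at least $2/3$ on some instance.*

(ii) *Every deterministic method making at most $c_0(N\kappa+\sqrt N\kappa^2/\log^4\kappa)$ evaluations fails on some instance.*

Put $n=N-1$. We first reduce the theorem to a statement about coordinates.

A *model* consists of $n$ nonexpansive mappings $(T_i,\psi_i):\mathbb R^d\to\mathbb R^d\times\mathbb R$ and a point $p$ with $T_ip=p$ and $\psi_i(p)=0$ for all $i$. The *error* of $x$ is $\max_i|\psi_i(x)|$. A query $(i,x)$ returns $(T_ix,\psi_i(x))$ and *reveals* the coordinates in the support of $T_ix$. Following [5], we call a deterministic procedure *zero-respecting* if its queries and its output are supported on previously revealed coordinates.

**Lemma 4.2** *Let $\mathcal F$ be a finite family of models on the same space $\mathbb R^d$, all with $\|p\|\le D_0$. Let $\varepsilon_0>0$ and $\kappa\ge4D_0/\varepsilon_0$.*

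(i) *If every zero-respecting procedure with at most $Q$ queries has error greater than $\varepsilon_0$ on at least three quarters of $\mathcal F$, then every randomized method with at most $Q$ evaluations fails with probability at least $2/3$ on some instance.*

(ii) *If every such procedure has error greater than $\varepsilon_0$ on some member of $\mathcal F$, then every deterministic method with at most $Q$ evaluations fails on some instance.*

*Proof* By scaling, assume $\varepsilon=\varepsilon_0/2$, so that $D\ge2D_0$.

*Adding slack.* Put $d'=d+Q+1$ and $\gamma=D_0/\sqrt{Q+1}$. Extend each model to $\mathbb R^{d'}=\mathbb R^d\times\mathbb R^{Q+1}$ by
$$T_i'(x,w)=\bigl(T_ix,(\gamma,w_1,\dots,w_Q)\bigr),\qquad\psi_i'(x,w)=\psi_i(x),\qquad p'=(p,\gamma,\dots,\gamma).$$
Then $\|p'\|\le2D_0$. The added block is the same for all models and can be simulated, so the hypotheses remain true for the extended family. A zero-respecting procedure cannot reveal the last coordinate in $Q$ queries. If $\xi\in\mathbb R^{d'}$ has last coordinate zero, then
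$$\|T_i'\xi-p'\|^2+\psi_i'(\xi)^2\le\|\xi-p'\|^2-\gamma^2. \tag{15}$$

*Constructing the instances.* Choose $0<\tau<\gamma$ with $8D_0\tau\sqrt{d'}+\tau^2d'\le\gamma^2$. Let $\Sigma$ act on each coordinate by $t\mapsto\operatorname{sign}(t)\max\{|t|-\tau,0\}$. It is nonexpansive and moves points by at most $\tau\sqrt{d'}$.

Identify $H$ with $\ell^2\times\mathbb R$, and let $C$ be the closed ball of radius $2D_0$ about the origin in the first factor. For an injection $\pi:\{1,\dots,d'\}\to\{1,\dots,m\}$, let $U:\mathbb R^{d'}\to\ell^2$ send the $j$th basis vector to the $\pi(j)$th. For $x\in C$ put $\xi(x)=\Sigma U^*x$, and let
$$X=\{x\in C:\xi(x)_{d'}=0\}.$$
Note that $Up'\in C\setminus X$. Define
$$\Phi_ix=\bigl(UT_i'\xi(x),\psi_i'(\xi(x))\bigr)\quad(x\in X),\qquad \Phi_i(Up')=(Up',0).$$
The mapping $\Phi_i$ is nonexpansive on $X$. For $x\in X$, inequality (15) and the choice of $\tau$ give
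$$\|\Phi_ix-\Phi_i(Up')\|^2\le\bigl(\|x-Up'\|+\tau\sqrt{d'}\bigr)^2-\gamma^2\le\|x-Up'\|^2 .$$
Extend $\Phi_i$ by Lemma 2.2(iv), and set
$$V_i=\Phi_iP_C\quad(i\le n),\qquad V_N=P_C .$$
This is an instance, with common fixed point $(Up',0)$.

Suppose that $\zeta$ is an $\varepsilon$-solution and $x=P_C\zeta\in X$. The component of $\zeta$ in the factor $\mathbb R$ is within $\varepsilon$ of both $0$ and $\psi_i'(\xi(x))$, for every $i\le n$. Hence
$$\xi(x)\text{ has error at most }2\varepsilon=\varepsilon_0. \tag{16}$$

*Simulating a method.* Given a deterministic method and $\pi$, define a procedure for the extended models as follows. When the method asks for $V_i\zeta$ with $i\le n$, form $\xi(P_C\zeta)$, erase its unrevealed coordinates, and query the resulting vector $\xi$. Return $(UT_i'\xi,\psi_i'(\xi))$ to the method. Answer requests for $V_N$ directly, and apply the same erasure to the output.

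This procedure is zero-respecting and does not depend on the model. Call its run *faithful* if no erasure changes a vector. In a faithful run all the points $P_C\zeta$ lie in $X$, so the run reproduces the behavior of the method on $(V_i)$.

Fix a model and choose $\pi$ uniformly at random. Up to any moment, the simulated history depends only on the values of $\pi$ at revealed coordinates. Given these values, the remaining ones form a uniform injection into the unused indices. A point of $C$ has at most $4D_0^2/\tau^2$ coordinates of modulus greater than $\tau$. So the run is unfaithful with probability at most
$$\frac{4(Q+1)d'D_0^2}{\tau^2(m-d')}.$$
Choose $m$ so that this is less than $1/(12|\mathcal F|)$.

For (ii), some $\pi$ is faithful for all models. The hypothesis and (16) then give an instance on which the method fails.

For (i), choose the model, $\pi$ and the seed independently, the first two uniformly. By (16), the method fails with probability at least $3/4-1/12=2/3$. The same bound therefore holds for some fixed model and $\pi$. □

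We build the models from small pieces. A *block* is a pair $(G,\psi)$, where $G$ maps a Euclidean space into itself and $\psi$ is real-valued, such that
$$\|\Delta G\|^2+(\Delta\psi)^2\le2\langle\Delta G,\Delta x\rangle. \tag{17}$$
Here $\Delta$ denotes the increment between two arbitrary points. Condition (17) says exactly that $(I-G,\psi)$ is nonexpansive.

**Lemma 4.3** *Let $0<\rho\le\frac12$ and $L\ge1$. The following are blocks.*

(a) *The* source*, in the variable $a$: $G=a-1$ and $\psi=\frac12(a-1)$.*

(b) *The* link*, in $(a,b)$: $G=\frac12(a-b,b-a)$ and $\psi=\frac12(a-b)$.*

(c) *The* ring*, in $(a,b,\xi_1,\dots,\xi_L)$: with $\mu=\min\{b,a-b\}$ and $\xi_0=b+\rho(a-b)$,*
$$G_a=\rho(1-\rho)\mu+\rho^2(a-b),\quad G_b=b-\xi_L,\quad G_{\xi_j}=\xi_j-\xi_{j-1},\quad\psi=\sqrt{\rho/2}\,\mu .$$

(d) *The* decoy*, in $(a,\xi_1,\dots,\xi_L)$: with $\mu=\min\{0,a\}$ and $\xi_0=\rho a$,*
$$G_a=\rho(1-\rho)\mu+\rho(\rho a-\xi_L),\quad G_{\xi_j}=\xi_j-\xi_{j-1},\quad\psi=\sqrt{\rho/2}\,\mu .$$

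*The first three vanish when all variables equal $1$. The decoy vanishes when $a=1$ and all $\xi_j=\rho$. If $b=\xi_L=0$, then the ring has $G_b=0$ and its other values agree with those of the decoy.*

*Proof* Parts (a), (b) and the final assertions follow by substitution. For (c) and (d), put $\Xi=\sum_{j=1}^L(\Delta G_{\xi_j})^2$. Then
$$2\sum_{j=1}^L\Delta G_{\xi_j}\Delta\xi_j=\Xi+(\Delta\xi_L)^2-(\Delta\xi_0)^2 .$$

(c) With $u=\Delta b$ and $v=\Delta(a-b)$, expansion gives
$$2\langle\Delta G,\Delta x\rangle=\Xi+(\Delta G_b)^2+\rho^2v^2+2\rho(1-\rho)\bigl[(u+v)\Delta\mu-uv\bigr].$$
The increment $\Delta\mu$ of the minimum lies between $u$ and $v$. Thus $(\Delta\mu-u)(\Delta\mu-v)\le0$, and the bracket is at least $(\Delta\mu)^2$. By convexity of the square and $\rho\le\frac12$,
$$(\Delta G_a)^2\le(1-\rho)\rho^2(\Delta\mu)^2+\rho^3v^2,\qquad(\Delta\psi)^2\le\rho(1-\rho)(\Delta\mu)^2.$$
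This proves (17).

(d) With $v=\Delta(\rho a-\xi_L)$,
$$2\langle\Delta G,\Delta x\rangle=\Xi+v^2+2\rho(1-\rho)\Delta a\,\Delta\mu .$$
Here $\Delta a\,\Delta\mu\ge(\Delta\mu)^2$ and $(\Delta G_a)^2\le(1-\rho)\rho^2(\Delta\mu)^2+\rho v^2$. The bound for $(\Delta\psi)^2$ is as in (c). □

Blocks are assembled as follows. The space has *signal* coordinates $x_0,\dots,x_M$ and further *line* coordinates. The variables $a,b$ of each block are among the numbers $a_\alpha=x_\alpha/\lambda$, and its variables $\xi_j$ are line coordinates. Suppose that, in a given collection of blocks, each signal occurs at most $\lambda^2$ times and each line coordinate at most once.

Let $G$ be the sum of the block mappings, with the signal components divided by $\lambda$. Let $\psi$ be the Euclidean norm of the vector formed by the values $\psi$ of the blocks. Then $\langle\Delta G,\Delta x\rangle$ equals the sum of the corresponding quantities for the blocks. By the Cauchy–Schwarz and triangle inequalities, $\|\Delta G\|^2$ and $(\Delta\psi)^2$ are at most the corresponding sums. Hence $(I-G,\psi)$ is nonexpansive.

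*Proof of Theorem 4.1* (i) Let $h\ge0$ be an integer, to be chosen later, and put
$$M=2^h,\qquad\lambda^2=2(h+1),\qquad\rho=\frac1{2\sqrt n}.$$
Consider all dyadic edges $e=(\alpha,\beta)$ of levels $l=0,\dots,h$, now without identifying $M$ and $0$. For each edge $e$ and each $i\le n$, introduce a separate line of $L_e=2^l-1$ coordinates.

Give each edge an *owner* $o(e)\in\{1,\dots,n\}$. The $i$th mapping is assembled from:

- the source on $a_0$;
- the link on $(a_\alpha,a_\beta)$ for each edge of level $0$ that it owns;
- for each edge of level $l\ge1$, a block on the line $(e,i)$, namely the ring on $(a_\alpha,a_\beta)$ if $o(e)=i$, and the decoy on $a_\alpha$ otherwise.

Let $\mathcal F$ be the family indexed by all choices of owners. Let $p$ have signals $\lambda$, ring coordinates $1$ and decoy coordinates $\rho$. All blocks vanish at $p$, and
$$\|p\|^2\le2(h+1)(M+1)+hM(1+n\rho^2)\le6(h+1)M=:D_0^2 .$$

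*Part 1. If $x_M=0$, the error exceeds $\varepsilon_0:=\sqrt{\rho/2}\,\eta$, where $\eta=1/(h+4)$.* Suppose that the error is at most $\varepsilon_0$. Then $|a_0-1|\le\eta$, and
$$|a_\alpha-a_\beta|\le\eta\ \text{ on level }0,\qquad|\min\{a_\beta,a_\alpha-a_\beta\}|\le\eta\ \text{ on higher levels}. \tag{18}$$
We claim that an edge of level $l$ with $a_\alpha>(l+2)\eta$ satisfies $|a_\alpha-a_\beta|\le\eta$. This is clear for $l=0$. For $l\ge1$, the claim for the left half shows that the value at the midpoint exceeds $(l+1)\eta$. The claim for the right half then gives $a_\beta>l\eta\ge\eta$. So the minimum in (18) equals $a_\alpha-a_\beta$, which proves the claim.

Since $a_0\ge1-\eta=(h+3)\eta$, the claim applies to the edge $(0,M)$. It gives $a_M\ge1-2\eta>0$.

*Part 2. Revealed coordinates.* With a run of a zero-respecting procedure we associate a *frontier* $\varphi$, initially $0$. An edge is *active* while $\alpha\le\varphi<\beta$. At most one edge of each level is active at any time.

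The *counter* of $(e,i)$ is the number of queries to mapping $i$ made while $e$ is active. The query that raises it to $2^l=L_e+1$ is a *test* of $(e,i)$. The test *succeeds* if $i=o(e)$. After a query with successful tests, $\varphi$ is raised to the largest right endpoint of the edges concerned.

We show by induction that:

- every revealed signal has index at most $\varphi$;
- if $\beta>\varphi$, every revealed coordinate of the line $(e,i)$ has index at most the counter of $(e,i)$.

Consider a query to mapping $i$. The source and the blocks with $\beta\le\varphi$ cannot violate these assertions. A block with $\alpha>\varphi$ has all its variables equal to zero, and so it vanishes.

Now let $e$ be active, so that $a_\beta=0$, and suppose that the query is not a successful test for $e$. Then either $i\ne o(e)$, or the counter before the query is less than $L_e$ and the last line coordinate is zero. In both cases Lemma 4.3 shows that
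$$e\text{ contributes exactly as a decoy, or contributes nothing if }l=0. \tag{19}$$
It can then reveal only the signal $\alpha$ and the next line coordinate. After a successful test, $\varphi\ge\beta$. This completes the induction.

*Part 3. The frontier moves slowly.* Choose the owners independently and uniformly. Fix an edge $e$ and condition on all other owners. Consider the reference run in which nobody owns $e$, and let $i_1,\dots,i_r$ be the distinct indices tested for $e$ in that run, in order.

By (19), the actual run agrees with the reference run until $(e,o(e))$ is tested. If $o(e)=i_j$, then $e$ receives $j$ tests and the last one succeeds. Otherwise it receives $r$ tests and none succeeds. So the conditional probability of success is $r/n$, while the number $t_e$ of tests has conditional expectation at least $r/2$. Hence
$$\mathbb P(e\text{ has a successful test})\le\frac2n\,\mathbb E\,t_e .$$

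At least $2^lt_e$ queries are made while $e$ is active. For a procedure with at most $Q$ queries, this gives $\sum_e2^{l}t_e\le(h+1)Q$. A successful test advances the frontier by at most $2^l$. Thus the final frontier satisfies
$$\mathbb E\,\varphi\le\frac{2(h+1)Q}{n}.$$
If $Q\le nM/(8(h+1))$, then $\mathbb P(\varphi=M)\le\frac14$. By Parts 1 and 2, the error exceeds $\varepsilon_0$ on at least three quarters of $\mathcal F$.

*Part 4. Choice of $h$.* We have $\varepsilon_0=1/(2n^{1/4}(h+4))$. So Lemma 4.2(i) applies whenever
$$384\sqrt n\,(h+4)^2(h+1)2^h\le\kappa^2. \tag{20}$$
If $\kappa\ge80n^{1/4}$, then (20) holds for $h=0$. Take the largest $h$ for which it holds. Then $h\le2\log_2\kappa$, and maximality gives
$$\frac{nM}{8(h+1)}\ge\frac{\sqrt n\,\kappa^2}{6144\,(h+5)^4}.$$
This proves (i) in this case.

If $80\le\kappa<80n^{1/4}$, take $h=0$. There are then no rings or decoys, so Part 1 holds with $\varepsilon_0=1/8$. Since $4D_0/\varepsilon_0=32\sqrt6<80$, Lemma 4.2(i) applies for $Q\le n/8$. As $\sqrt n\,\kappa^2<6400n$, (i) follows again.

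(ii) In view of (i), it remains to prove a lower bound of order $N\kappa$. For $N=2$ this already follows from (i), so let $n\ge2$. We adapt the argument of Woodworth and Srebro [23].

Take signals $x_0,\dots,x_M$ with $M=\lfloor\kappa/17\rfloor-1$ and $\lambda^2=2$. For sets $I_1,\dots,I_M\subset\{1,\dots,n\}$, each of size at least $n/2$, let mapping $i$ consist of the source and the links on $(a_{\beta-1},a_\beta)$ with $i\in I_\beta$. Here $D_0^2=2(M+1)$. If $x_M=0$, then
$$\sum_i\psi_i(x)^2\ge\frac n8\Bigl((1-a_0)^2+\sum_{\beta=1}^M(a_{\beta-1}-a_\beta)^2\Bigr)\ge\frac{n}{8(M+1)} .$$
So the error exceeds $\varepsilon_0=1/(3\sqrt{M+1})$, and $4D_0/\varepsilon_0\le17(M+1)\le\kappa$.

Divide the queries of a zero-respecting procedure into $M$ rounds of length $\lfloor n/2\rfloor$. In round $\beta$, answer as if the links numbered $\beta,\dots,M$ were absent. At the end of the round, let $I_\beta$ be the set of indices not queried in it.

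During round $\beta$, only signals of index less than $\beta$ are revealed. The queried mappings do not contain link $\beta$, and the later links vanish at the query points. So the answers are those of the final model, and the output has $x_M=0$. Lemma 4.2(ii) applies with $Q=M\lfloor n/2\rfloor$, which is of order $N\kappa$. □

*Remark 2* The factor $\sqrt N$ arises from a balance. The decoys of one edge contribute about $n\rho^2$ times as much to $\|p\|^2$ as its ring, so $\rho\approx n^{-1/2}$ is affordable. A ring then produces residuals of order $\sqrt\rho\approx n^{-1/4}$. By (18) it forces $a_\beta\approx0$ or $a_\beta\approx a_\alpha$. A convex residual cannot express this alternative.

*Remark 3* The hard instances consist of a known set $C$ and $N-1$ nonexpansive nonself-mappings $\Phi_i:C\to H$. They are instances of the problem in [9] with $S=I$ and trivial equilibrium data. The proof does not charge for projections onto $C$.

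## 5 Robust Nash–Cournot equilibrium problem

Many constraints arise when a market is described by several scenarios. Suppose that $m$ firms choose a production vector $x$ in a closed box $C\subset\mathbb R^m$. In scenario $i\in\{1,\dots,N\}$, firm $j$ has a differentiable profit $\pi_{ij}$ that is concave in $x_j$. Assume that each mapping
$$f_i=(-\partial\pi_{ij}/\partial x_j)_{j=1}^m$$
is $\lambda$-inverse strongly monotone on $C$. The Nash equilibria of scenario $i$ are then the fixed points of the nonexpansive mapping $V_i=P_C(I-\lambda f_i)P_C$.

Suppose that some production vector is an equilibrium in every scenario. Apply Algorithm 1 and put $x=P_C\hat x$. Since $V_ix=V_i\hat x\in C$, we get
$$\|x-P_C(x-\lambda f_ix)\|\le\varepsilon\quad\text{for all }i .$$
For $\kappa\ge\sqrt N$ this takes $O(\sqrt N\kappa^2\log^2N)$ evaluations of single scenarios, whatever the number of firms. We do not claim a lower bound for this subclass.

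## 6 Conclusion

For $N\ge2$ and $\kappa\ge80$, the deterministic evaluation complexity of the consistent split common fixed point problem in infinite-dimensional Hilbert space is $N\kappa+\sqrt N\kappa^2$ up to logarithmic factors. If also $\kappa\ge\sqrt N$, the same is true for randomized methods. This determines, up to those factors, how much inertia or any other device can gain in the worst case over Krasnoselski–Mann steps. The gain is attained without operator norms.

Our count excludes the quadratic programs in Algorithm 1, and we report no numerical experiments. The exact logarithmic factors, the randomized complexity for $\kappa<\sqrt N$, and a matching upper bound for a general hierarchical criterion $S$ remain open.
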